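# Global System Identification via Discounted Parabolic Relaxation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Penalized parabolic relaxation is known to identify a linear system when the initial guess is close to the truth. We remove the closeness requirement for observable systems with $n$ states and $o$ inputs, given $n+o$ suitably spaced state snapshots with independent state–input vectors. Only the penalty weights change: they decay after each snapshot. For every initial guess, sufficiently fast decay makes the sequential algorithm exact on noiseless data after finitely many rounds. For bounded trajectories, the number of rounds needed for the system matrices is bounded independently of the horizon. At a fixed observability index, the bound is linear, up to logarithms, in the inverse observability margin. An example shows that this linear factor is unavoidable and that the original weights can fail however they are tuned.**

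***Index Terms*—Identification, Convex relaxation, Global convergence.**

## I. Introduction

Recovering a state-space model from inputs, outputs and a few state snapshots leads to bilinear equations. Nasir, Madani and Davoudi [1] relax these equations by convex quadratic inequalities with few auxiliary variables, and solve a sequence of penalized relaxations. Their main theorem gives exact recovery from a sufficiently accurate guess. Its corollary gives finite termination, provided that the iterates converge to the truth. Their linear experiments, however, start from a guess that carries no information about the states.

We prove convergence from an arbitrary guess, assuming observability and a rank condition on spaced snapshots. The variables and constraints of [1] are retained. The single weight on the states is replaced by weights that decay after each snapshot, at a rate depending on the system and the guess. A restart rule finds a valid rate automatically. We also show that both this change and the use of several rounds are necessary in general.

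Section II fixes the notation. Section III describes the problem, earlier guarantees and the algorithm. Section IV proves the main result, and Section V treats noise. Section VI gives the lower bounds, and Section VII concludes.

## II. Notations and Terminologies

The Euclidean and spectral norms are written $\|\cdot\|$, and $\|\cdot\|_F$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ have their usual meanings. The smallest singular value is $\sigma_{\min}$. The vector $(x,u)$ stacks $x$ above $u$. The $k$-th rows of $A,B,C,D$ are $a_k^\top,b_k^\top,c_k^\top,d_k^\top$.

## III. Identification of Linear Systems

### A. Problem Formulation

Let $\mathcal T=\{1,\dots,\tau\}$ and consider

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\qquad t\in\mathcal T,\tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^o$ and $y_t\in\mathbb R^m$. Inputs and outputs are given. So are the states, except at times $\mathcal T'\subseteq\mathcal T\cup\{\tau+1\}$. The unknown is $p=(A,B,C,D,\{x_t\}_{t\in\mathcal T'})$. Put $\Theta=[A\ B]$ and $v_t=(x_t,u_t)$, and define the residuals

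$$q_t=x_{t+1}-\Theta v_t,\qquad r_t=y_t-[C\ D]v_t.\tag{2}$$

The equations $q_t=0$, $r_t=0$ for $t\in\mathcal T\setminus\mathcal T'$ are affine in $p$. Their solution set is denoted by $\mathcal L$.

### B. State-of-the-Art Guarantees

Theorem 1 of [1] assumes that the Jacobian of (2) at the true point $p^\circ$ has independent columns. Let $s_J$ be its smallest singular value. Whatever the weights, the hypothesis of that theorem forces the guess $(\check A,\check C,\{\check x_t\})$ to satisfy

$$\|\check A-A^\circ\|_F,\ \|\check C-C^\circ\|_F<\frac{s_J}{2\sqrt\tau},\qquad \sum_{t\in\mathcal T'}\|\check x_t-x_t^\circ\|^2<\frac{s_J^2}{4(n+m)}.$$

The general theories of penalized parabolic [2], [3] and semidefinite [4] relaxations are also local. They obtain feasibility from a regular point near the feasible set, and [3] proves convergence to a KKT point from a feasible start.

Among other approaches, Hardt, Ma and Recht [5] prove convergence of projected stochastic gradient descent for stable systems. They require a condition on the characteristic polynomial, or extra model states. Shortening the simulation window [6] and emphasizing early residuals [7] are established heuristics against local minima, and our weights follow the same idea. Subspace methods [8] and explicit recovery from partial trajectories [9] use linear algebra instead of optimization. Under our hypotheses, too, the matrices can be computed by linear algebra. Our contribution is the global guarantee for the relaxation.

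### C. Parabolic Relaxation

The relaxation of [1] has auxiliary variables $\bar a_k,\bar c_k,\bar x_t$. It imposes $p\in\mathcal L$ and, with both signs,

$$\bar a_k+\bar x_t\pm2(x_{t+1,k}-b_k^\top u_t)\ge\|a_k\pm x_t\|^2,\qquad t\in\mathcal T\cap\mathcal T',\tag{3a}$$

$$\bar c_k+\bar x_t\pm2(y_{t,k}-d_k^\top u_t)\ge\|c_k\pm x_t\|^2,\qquad t\in\mathcal T\cap\mathcal T',\tag{3b}$$

$$\bar a_k\ge\|a_k\|^2,\qquad \bar c_k\ge\|c_k\|^2,\qquad \bar x_t\ge\|x_t\|^2,\qquad t\in\mathcal T'.\tag{3c}$$

A solution is *exact* if (3c) holds with equality.

### D. Sequential Penalization

Given a guess and positive weights, consider the objective

$$\eta_1\sum_k(\bar a_k-2\check a_k^\top a_k)+\eta_2\sum_k(\bar c_k-2\check c_k^\top c_k)+\sum_{t\in\mathcal T'}w_t(\bar x_t-2\check x_t^\top x_t).\tag{4}$$

Up to a constant, the penalty of [1] is the case $w_t\equiv\eta_3$.

**Algorithm 1.** In round $\ell=1,2,\dots$, minimize (4) subject to (3) and $p\in\mathcal L$. Use the minimizer as the next guess.

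To choose the weights, fix an integer $\nu\ge1$ and a set $\mathcal S\subseteq\mathcal T\setminus\mathcal T'$ of $K$ *anchors*, such that

$$s+1,\dots,s+\nu+1\in\mathcal T'\qquad\text{for all }s\in\mathcal S.$$

Surplus snapshots may be declared unknown to arrange this. Define the *head* $\mathcal H=\{s+j:s\in\mathcal S,\ 1\le j\le\nu\}$ and the *tail* $\mathcal G=\mathcal T'\setminus\mathcal H$. For $0<\rho\le1/2$ and $0<\omega\le1$, the *discounted weights* are

$$\eta_1=\eta_2=3K,\qquad w_{s+j}=\rho^{j-1}\ \text{ on }\mathcal H,\qquad w_t=\omega^2/\tau\ \text{ on }\mathcal G.\tag{5}$$

They satisfy $\sum_{\mathcal G}w_t\le\omega^2$ and $\sum_{\mathcal T'}w_t\le3K$.

## IV. Theoretical Guarantees

**Definition 1.** *A point $p^\circ\in\mathcal L$ is regular if*

$$V=[v_s]_{s\in\mathcal S}\quad\text{has full row rank},\qquad O=\begin{bmatrix}C^\circ\\ \vdots\\ C^\circ(A^\circ)^{\nu-1}\end{bmatrix}\quad\text{has full column rank}.$$

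*Its observability margin is $\sigma=\min\{1,\sigma_{\min}(O)\}$. A size bound for $p^\circ$ and an initial guess is a number $\Gamma\ge2$ that is at least each of*

$$K,\ \ m,\ \ \nu,\ \ \|A^\circ\|,\ \ \|C^\circ\|,\ \ \max_{t\in\mathcal T}\|v_t^\circ\|,\ \ \frac1{\sigma_{\min}(V)},\ \ \|\check A-A^\circ\|_F,\ \ \max_{t\in\mathcal T'}\|\check x_t-x_t^\circ\|.$$

Every guess has a size bound, and stability is not assumed. The condition on $V$ can be checked from the data and needs only $n+o$ anchors. Fewer than $n$ snapshots never determine an observable system, because a change of basis that fixes them gives another solution. In the linear experiment of [1], $\nu=2$ for generic matrices, and 26 independent anchors among the 50 snapshots suffice.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $p^\circ$ be a regular solution of (1), let the initial guess be arbitrary, and let $\Gamma$ be a size bound. Run Algorithm 1 with the weights (5), where*

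$$\rho\le\frac{\Gamma^{-c}}{1+\ln(1/\sigma)},\qquad \omega\le\sigma\rho^{2\nu},\qquad\text{and put}\quad N=\frac{\Gamma^c}{\sigma\rho^{\nu-1}}.\tag{6}$$

*Then every round $\ell\ge N$ returns $(A^\circ,B^\circ,C^\circ,D^\circ)$. From some finite round on, $p^\circ$ is the unique minimizer and the relaxation is exact.*

The largest admissible $\rho$ gives $N=\Gamma^{c\nu}\sigma^{-1}(1+\ln(1/\sigma))^{\nu-1}$. Neither $\Gamma$ nor $\sigma$ has to be known.

**Corollary 1.** *Suppose that (1) has a regular solution, and fix any guess. At stage $i=1,2,\dots$, set $\rho=2^{-i}$ and $\omega=\rho^{2\nu+1}$, and run $\rho^{-\nu}$ rounds from that guess. Stop if the returned model, simulated for $\nu$ steps from each anchor, reproduces the outputs. This procedure stops, and it returns the true matrices.*

We view Algorithm 1 as a proximal point method, whose finite termination at sharp minima is classical for convex functions [10], [11]. The main step is Lemma 4. It is a nonsmooth, perturbed form of the weak quasi-convexity of [5]; see [12], [13] for proximal methods under conditions of that kind. No result from these papers is needed below.

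Define $\|p\|_w^2=\eta_1\|A\|_F^2+\sum_{\mathcal T'}w_t\|x_t\|^2$, with bilinear form $\langle\cdot,\cdot\rangle_w$, and

$$f(p)=\min_{\alpha,\gamma,\xi\ge0}\Big\{\eta_1\sum_k\alpha_k+\eta_2\sum_k\gamma_k+\sum_tw_t\xi_t:\ \alpha_k+\xi_t\ge2|q_{t,k}|,\ \gamma_k+\xi_t\ge2|r_{t,k}|\Big\},\tag{7}$$

where the constraints range over $t\in\mathcal T\cap\mathcal T'$.

**Lemma 1.** *Let $\mathcal L$ be nonempty and let $V$ have full row rank. Then $[C\ D]$ is constant on $\mathcal L$. For any positive weights, a round minimizes the convex function $f(p)+\|p-\check p\|_w^2$ over $\mathcal L$, and the minimum is attained. For the weights (5),*

$$f(p)=2\sum_{t\in\mathcal T\cap\mathcal T'}w_t\|(q_t,r_t)\|_\infty.\tag{8}$$

*In that case a minimizer, with step $\Delta=p-\check p$, has multipliers $(\lambda_t,\pi_t)_{t\in\mathcal T}$ satisfying*

$$\|(\lambda_t,\pi_t)\|_1\le w_t,\quad \lambda_t^\top q_t+\pi_t^\top r_t=w_t\|(q_t,r_t)\|_\infty,\qquad t\in\mathcal T\cap\mathcal T',\tag{9a}$$

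$$\lambda_{t-1}=A^\top\lambda_t+C^\top\pi_t-w_t\Delta x_t,\qquad t\in\mathcal T',\tag{9b}$$

$$[\eta_1\Delta A\ \ 0]=\sum_{t\in\mathcal T}\lambda_tv_t^\top,\tag{9c}$$

*where multipliers with index outside $\mathcal T$ are zero.*

*Proof.* The anchor equations fix $[C\ D]V$, and hence $[C\ D]$. Let $\alpha,\gamma,\xi$ be the slacks in (3c). Then (3a) and (3b) become the constraints in (7). On $\mathcal L$, (4) becomes the cost in (7) plus $\|p-\check p\|_w^2$ plus a constant. Partial minimization preserves convexity. Since $\Theta V=[x_{s+1}]_{s\in\mathcal S}$, the seminorm $\|\cdot\|_w$ is a norm on the directions of $\mathcal L$, which gives attainment.

For (8), let $M$ be the largest entry of $(\alpha,\gamma)$. Feasibility gives $\xi_t\ge2\|(q_t,r_t)\|_\infty-M$. The cost is therefore at least the right side of (8) plus $(3K-\sum w_t)M$, and (8) is attained with $M=0$. Finally, $f$ is a finite convex function of smooth residuals, and (9) consists of first-order conditions on the affine set $\mathcal L$. □

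**Conventions.** To cover Section V as well, let $p^\circ$ be any regular point with $\theta:=f(p^\circ)\le1$. Theorem 1 is the case $\theta=0$. Assume (5) and (6).

We write $X\lesssim Y$ if $X\le\Gamma^kY$ for an absolute constant $k$ independent of $c$. The constant $c$ is chosen last, so a quantity $\lesssim\sqrt\rho$ can be made as small as needed. Sums over $\mathcal S$ and over indices at most $\nu$ have $\lesssim1$ terms.

For the output $p$ of a round, put

$$\delta=p-p^\circ,\qquad e=\|\delta\|_w,\qquad g=\|\Delta\|_w,\qquad f=f(p).$$

The prefix $\delta$ always denotes the difference from the value at $p^\circ$. Thus $\delta x_t,\delta q_t,\delta r_t$ vanish at known times, and $C=C^\circ$. A subscript $\mathcal H$ restricts sums over time to the head and keeps the $A$-term of the norm. Set

$$h=f_{\mathcal H}+\theta,\qquad \mu=\sigma\rho^{\nu-1},\qquad E=6\Gamma\sqrt K,\qquad a=\Gamma+3E.$$

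We may assume $a\sqrt\rho\le1$. Call a round *controlled* if $e\le3E$ and $g\le E$. In such a round,

$$\|A\|\le a,\qquad \|\delta\Theta\|_F\le\Gamma\|\delta\Theta V\|_F\le\Gamma e_{\mathcal H}\lesssim1,\qquad \sum_{\mathcal H}w_t(\|\delta q_t\|+\|\delta r_t\|)\lesssim h.$$

**Lemma 2.** *Let $F_j=CA^{j-1}\delta\Theta$ and $\varphi=\sum_{j=1}^\nu\rho^{j-1}\|F_j\|_F$. In a controlled round, $\varphi\lesssim h$ and $\mu e_{\mathcal H}\lesssim h$.*

*Proof.* We have $\delta x_{t+1}=A\delta x_t+\delta\Theta v_t^\circ+\delta q_t$ and $\delta r_t=-C\delta x_t$. For $s\in\mathcal S$ and $1\le j\le\nu$, it follows that

$$\delta x_{s+j}=\sum_{i=0}^{j-1}A^{j-1-i}(\delta\Theta v^\circ_{s+i}+\delta q_{s+i}),\tag{10}$$

$$F_jv_s=-\delta r_{s+j}-\sum_{i=1}^{j-1}\big(F_{j-i}v^\circ_{s+i}+CA^{j-1-i}\delta q_{s+i}\big).\tag{11}$$

Multiply (11) by $\rho^{j-1}$. The two terms under the sum then have norms at most $\rho^i\Gamma\varphi$ and $(\rho a)^{j-i}w_{s+i}\|\delta q_{s+i}\|$. Since $\|F_j\|_F\le\Gamma\|F_jV\|_F$, summing over $s$ and $j$ gives $\varphi\lesssim h+\rho\varphi$. Hence $\varphi\lesssim h$.

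Telescoping the difference of powers yields

$$C(A^\circ)^{j-1}\delta\Theta=F_j-\sum_{i=1}^{j-1}(CA^{i-1}\delta A)(A^\circ)^{j-1-i}\delta\Theta.\tag{12}$$

The matrix $CA^{i-1}\delta A$ is a block of $F_i$. After multiplication by $\rho^{j-1}$, every term on the right of (12) therefore has norm $\lesssim\varphi$. Consequently

$$\mu\|\delta\Theta\|_F\le\rho^{\nu-1}\|O\delta\Theta\|_F\lesssim h.$$

Finally, (10) and $a\sqrt\rho\le1$ give $\rho^{(j-1)/2}\|\delta x_{s+j}\|\lesssim\|\delta\Theta\|_F+\rho^{1-\nu}h\lesssim h/\mu$. □

Let $\mathcal P=\{t\in\mathcal T:t\in\mathcal G\text{ or }t+1\in\mathcal G\}$. By the spacing of the anchors, $\mathcal P\cap\mathcal H=\{s+\nu:s\in\mathcal S\}$, and $t+1\notin\mathcal H$ for $t\in\mathcal P$.

**Lemma 3.** *In a controlled round,*

$$\sum_{t\in\mathcal P}\|\lambda_t\|(1+\|v_t\|)\lesssim\mu\rho^{(\nu+3)/2}.\tag{13}$$

*Proof.* By (9a) and Cauchy–Schwarz, the times $t\in\mathcal G$ contribute at most $\omega^2(1+\Gamma)+\omega e\lesssim\omega$.

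For the other times, $t+1\in\mathcal G$, and (9b) gives $\|\lambda_t\|\le w_{t+1}(a+\|\Delta x_{t+1}\|)$. These norms sum to at most $\omega^2a+\omega g\lesssim\omega$. Each such $t$ is known or lies in $\mathcal H$, so $\|v_t\|\le\Gamma+\rho^{(1-\nu)/2}e$. The total is $\lesssim\omega\rho^{(1-\nu)/2}$, and (6) gives (13). □

**Lemma 4.** *There is $\varepsilon\lesssim\sqrt\rho$, with $\varepsilon\le1/4$, such that every controlled round satisfies*

$$-\langle\Delta,\delta\rangle_w\ge f/4-\theta-\varepsilon ge,\tag{14a}$$

$$-\langle\Delta,\delta\rangle_{\mathcal H}\ge f_{\mathcal H}/4-\theta-\varepsilon g_{\mathcal H}e_{\mathcal H},\tag{14b}$$

$$-\langle\Delta,\delta\rangle_w\ge(f-\theta)/2-e_{\mathcal H}e.\tag{14c}$$

*Proof.* By (9b) and (9c),

$$-\langle\Delta,\delta\rangle_w=\sum_{t\in\mathcal T}\big[\lambda_t^\top(\delta x_{t+1}-A\delta x_t-\delta\Theta v_t)-\pi_t^\top C\delta x_t\big].\tag{15}$$

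The summand equals $\lambda_t^\top\delta q_t+\pi_t^\top\delta r_t-\lambda_t^\top\delta A\,\delta x_t$, and it vanishes at known times. By (9a), the first two terms sum to at least $(f-\theta)/2$. The third sums in absolute value to at most $\|\delta A\|\sqrt{3K}\,e\le e_{\mathcal H}e$. This proves (14c).

Next we bound $Q=\sum_{s\in\mathcal S}\sum_{j=1}^{\nu-1}\lambda_{s+j}^\top\delta A\,\delta x_{s+j}$. Iterating (9b) gives

$$\lambda_{s+j}=\sum_{i=1}^{\nu-j}(A^\top)^{i-1}\big(C^\top\pi_{s+j+i}-\rho^{j+i-1}\Delta x_{s+j+i}\big)+(A^\top)^{\nu-j}\lambda_{s+\nu}.$$

Substitute this into $Q$, and use $\|\delta x_{s+j}\|\le\rho^{(1-j)/2}e_{\mathcal H}$ and its analogue for $\Delta$. There are three kinds of terms.

- A term containing $\pi$ is at most $\rho^{j+i-1}\|F_i\|\,\|\delta x_{s+j}\|\le\rho\varphi e_{\mathcal H}\lesssim\rho h$, by Lemma 2.
- A term containing $\Delta x$ is at most $\rho^{i/2}a^{i-1}\|\delta A\|g_{\mathcal H}e_{\mathcal H}\lesssim\sqrt\rho\,g_{\mathcal H}e_{\mathcal H}$.
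- A term containing $\lambda_{s+\nu}$ is $\lesssim\|\lambda_{s+\nu}\|\rho^{(1-\nu)/2}e_{\mathcal H}\lesssim\rho^2\mu e_{\mathcal H}\lesssim\rho h$, by Lemmas 2 and 3.

Thus $|Q|\lesssim\rho h+\sqrt\rho\,g_{\mathcal H}e_{\mathcal H}$, although $\delta A$ need not be small. The remaining terms $\lambda_t^\top\delta A\,\delta x_t$ have $t\in\mathcal P$. By (13), their absolute values total $\lesssim\rho\mu e_{\mathcal H}\lesssim\rho h$. For large $c$, the errors of order $\rho h$ add up to at most $h/4\le(f+\theta)/4$. This proves (14a).

To obtain $-\langle\Delta,\delta\rangle_{\mathcal H}$, replace $\delta x_t$ by zero for $t\in\mathcal G$ in (15). Only summands with $t\in\mathcal P$ change, and the result is

$$\sum_{\mathcal H}(\lambda_t^\top\delta q_t+\pi_t^\top\delta r_t)-Q-\sum_{s\in\mathcal S}\lambda_{s+\nu}^\top(\delta q_{s+\nu}+A\delta x_{s+\nu})-\sum_{\mathcal P}\lambda_t^\top\delta\Theta v_t.$$

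The first sum is at least $(f_{\mathcal H}-\theta)/2$. We also have

$$\|\delta q_{s+\nu}\|\lesssim\rho^{1-\nu}h,\qquad \|A\delta x_{s+\nu}\|\lesssim\rho^{(1-\nu)/2}e_{\mathcal H},\qquad \|\delta\Theta\|\lesssim e_{\mathcal H}.$$

By Lemmas 2 and 3, the last two sums are $\lesssim\rho h$ in absolute value. Now (14b) follows as before. □

*Proof of Theorem 1.* Use Lemma 2 to fix $\mu_0=\Gamma^{-k}\mu\le1$, with $k$ absolute, such that $\mu_0e_{\mathcal H}\le f_{\mathcal H}+\theta$ in controlled rounds. Call a round *far* if $\mu_0e_{\mathcal H}>17\theta$, and *near* otherwise. Subscripts $\ell$ denote rounds.

*Step 1: descent.* Comparing the first minimizer with $p^\circ$ gives

$$f_1+g_1^2\le\theta+\|\check p-p^\circ\|_w^2\le1+6K\Gamma^2\le E^2/4.$$

Hence $e_1\le E$, and round 1 is controlled. Later guesses lie in $\mathcal L$, so

$$f_\ell+g_\ell^2\le f_{\ell-1},\qquad\ell\ge2.\tag{16}$$

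In particular, round $\ell$ is controlled whenever $e_{\ell-1}\le2E$.

A far controlled round has $f_{\mathcal H}>16\theta$ and $f_{\mathcal H}/4-\theta\ge3\mu_0e_{\mathcal H}/17$. By (14b) and Cauchy–Schwarz, it has $g\ge\mu_0/8$.

*Step 2: the iterates stay bounded.* We show by induction on $L$ that, if rounds $1,\dots,L-1$ are far, then

$$e_L^2+\frac18\sum_{\ell=2}^Lf_\ell\le3E^2.\tag{17}$$

The case $L=1$ is proved above. For $L\ge2$, the induction hypothesis shows that rounds $1,\dots,L$ are controlled. For $2\le\ell\le L$, expanding $e_{\ell-1}^2=\|\delta-\Delta\|_w^2$ and using (14a) gives

$$e_\ell^2+f_\ell/2\le e_{\ell-1}^2+2\theta+2\varepsilon g_\ell e_\ell.$$

Round $\ell-1$ is far, so $2\theta<f_{\ell-1}/8$. By the arithmetic–geometric mean inequality and (16),

$$2\varepsilon g_\ell e_\ell\le\frac{f_{\ell-1}}4+\frac{4\varepsilon^2e_\ell^2g_\ell^2}{f_{\ell-1}}\le\frac{f_{\ell-1}}4+36\varepsilon^2E^2\Big(1-\frac{f_\ell}{f_{\ell-1}}\Big).$$

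If $L\ge4$, then $f_{L-2}\ge g_{L-1}^2\ge\mu_0^2/64$. Bounding the last two terms by 1 and using $1-z\le\ln(1/z)$ for the others, we get for every $L$

$$\sum_{\ell=2}^L\Big(1-\frac{f_\ell}{f_{\ell-1}}\Big)\le\Lambda:=2+\ln\frac{16E^2}{\mu_0^2}.$$

By (6), $\varepsilon^2\Lambda\lesssim\rho(1+\ln(1/\sigma)+\ln(1/\rho))\lesssim\Gamma^{-c/2}$. Thus $36\varepsilon^2\Lambda\le1$ for large $c$. Summing over $\ell$ bounds the left side of (17) by $e_1^2+3f_1/8+E^2\le3E^2$.

*Step 3: a near round occurs.* If rounds $1,\dots,L-1$ are far, Step 1 gives $f_\ell\ge(L-1-\ell)\mu_0^2/64$ for $2\le\ell\le L-1$. For $L\ge3$, (17) then implies

$$(L-3)(L-2)\mu_0^2/128\le24E^2.$$

So there is a first near round $L$. It satisfies $e_L^2\le3E^2$ and, for large $c$, $L\le3+56E/\mu_0\le N$.

*Step 4: later rounds are near.* We may assume $N\ge103/\mu_0$. Fix $\ell^*\ge N$ with $\ell^*\theta\le1/N$, so that $\theta\le\mu_0^2/49$. Consider a round whose predecessor is near, with errors $\check e_{\mathcal H}$ and $\check e\le2E$. The round is controlled. Expanding $\check e_{\mathcal H}^2$ and using (14b) gives $\check e_{\mathcal H}^2\ge f_{\mathcal H}/2-2\theta$. Therefore

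$$\mu_0e_{\mathcal H}\le2\check e_{\mathcal H}^2+5\theta\le578\,\theta^2/\mu_0^2+5\theta\le17\theta,$$

and the round is near. By (14c),

$$e^2\le\check e^2+\theta+2e_{\mathcal H}e\le\check e^2+103E\theta/\mu_0.$$

Up to round $\ell^*$, these increments total at most $E\le E^2$. By induction, rounds $L,\dots,\ell^*$ are near and have $e\le2E$. For large $c$, round $\ell^*$ thus satisfies

$$\|\delta\Theta\|_F\le\Gamma e_{\mathcal H}\le17\Gamma\theta/\mu_0\le N\theta.\tag{18}$$

When $\theta=0$, this is the first assertion of the theorem.

*Step 5: the remaining states.* Let $\theta=0$. On points of $\mathcal L$ with $\delta\Theta=0$, the residuals are linear in $\delta x$. If they vanish, then $\delta x_{t+1}=A^\circ\delta x_t$ for all $t$ and $O\delta x_1=0$, so $\delta x=0$. Hence $f\ge\kappa e$ on these points, for some $\kappa>0$.

For $\ell\ge N$, (14c) reads $-\langle\Delta,\delta\rangle_w\ge f/2$. If $e_\ell>0$, it follows that $g_\ell\ge\kappa/2$ and $e_\ell^2\le e_{\ell-1}^2-\kappa^2/4$. So $p^\circ$ is reached after finitely many rounds. With guess $p^\circ$, the objective in Lemma 1 vanishes only at $p^\circ$, where all optimal slacks are zero. □

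*Proof of Corollary 1.* Once $\rho\le\sigma\Gamma^{-c}$, the conditions (6) hold and $N\le\rho^{-\nu}$, so the test is passed. Conversely, suppose that a returned model passes. Its $C$ and $D$ are correct by Lemma 1. Apply the algebraic identities (11) and (12) to its simulated states, whose residuals vanish. Since $V$ has full row rank, (11) gives $F_1=0,\dots,F_\nu=0$ in turn. Then (12) gives $O\delta\Theta=0$, so $\delta\Theta=0$. □

## V. Extension to Noisy Data

Noisy data need not admit a solution of (1). The algorithm then approaches any regular point with sufficiently small residuals.

**Theorem 2.** *Let $p^\circ\in\mathcal L$ be regular and put $\theta=f(p^\circ)$. Take any guess, a size bound $\Gamma$, and parameters satisfying (5) and (6). Every round $\ell\ge N$ with $\ell\theta\le1/N$ returns $C^\circ$, $D^\circ$ and matrices $A,B$ with*

$$\|[A\ B]-[A^\circ\ B^\circ]\|_F\le N\theta.$$

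*Proof.* Such a round exists only if $\theta\le1$. The claim is then Lemma 1 together with (18). □

To apply this with bounded process, output and snapshot noise, keep only $K=n+o$ anchors as known. Take the true states at all other times, and solve the anchor equations for the four matrices. If the noiseless solution is regular and the noise is small, this defines a regular point $p^\circ\in\mathcal L$. Its matrix errors and residuals are of the order of the noise. By (8), $\theta$ is at most $6K$ times the largest residual, whatever the horizon.

## VI. A Worst-Case Example

Let $n=2$, $m=o=1$, $\tau=24$ and $0<\sigma\le1$. Take

$$A^\circ=\begin{bmatrix}0&\sigma\\0&1\end{bmatrix},\qquad B^\circ=\begin{bmatrix}1\\0\end{bmatrix},\qquad C^\circ=[1\ \ 0],\qquad D^\circ=0.$$

Let $u_t=1$ for $t\in\{5,10,15,20\}$, and $u_t=0$ otherwise, including $t=0$. The trajectory is $x_t^\circ=(u_{t-1}+\sigma,1)$, and the known times are $1,5,\dots,25$.

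With $\nu=2$ and $\mathcal S=\{1,5,21\}$, we have $|\det V|=1$ and $O=\operatorname{diag}(1,\sigma)$. The solution is therefore regular with margin $\sigma$. Start from

$$\check A=\begin{bmatrix}0&\sigma\\0&-1\end{bmatrix},\qquad\check C=C^\circ,\qquad\check x_t=(u_{t-1}+\sigma,(-1)^{t-1}).$$

An absolute constant serves as size bound. Theorem 1 thus recovers the matrices in $O(\sigma^{-1}(1+\ln(1/\sigma)))$ rounds.

**Proposition 1.** *On this instance:*

*(a) For any fixed positive weights $\eta_1,\eta_2,\{w_t\}$, Algorithm 1 needs at least $1/\sigma$ rounds to return $A^\circ$.*

*(b) There is $\sigma_0>0$ such that, for $\sigma<\sigma_0$ and all $\eta_1,\eta_2,\eta_3>0$, the weights $w_t\equiv\eta_3$ give $A_{22}<0$ in every round. In particular, the iterates do not converge to the truth.*

*Proof.* Together with $B^\circ$ and $D^\circ$, the guess is a point $\check p\in\mathcal L$. Its only nonzero residuals are $q_t=(2\sigma,0)$ at the twelve even times. Hence (16) holds from round 1, with $f_0=f(\check p)$.

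(a) Taking $\alpha_1=4\sigma$ in (7) gives $\sum_\ell g_\ell^2\le f(\check p)\le4\sigma\eta_1$. By Cauchy–Schwarz, $|A_{22}+1|\le2\sqrt{\sigma\ell}$ after $\ell$ rounds. Reaching $A_{22}=1$ requires $\ell\ge1/\sigma$.

(b) Let $\eta=\min\{\eta_1,\eta_3\}$. By (7),

$$f(\check p)\le4\sigma\min\{\eta_1,12\eta_3\}\le48\sigma\eta,\qquad f(p)\ge2\eta\max_t\|q_t\|_\infty\quad\text{on }\mathcal L.$$

By the convexity in Lemma 1, $f\le f(\check p)$ on each segment joining successive iterates. So $\max_t\|q_t\|_\infty\le24\sigma$ along the whole polygonal path.

Now set $\sigma=0$ and suppose that all $q_t$ vanish. For $s=1,5,\dots,21$,

$$x_{s+4}=[A^4\ \ A^3B\ \ A^2B\ \ AB\ \ B]\,(x_s,u_s,\dots,u_{s+3}).$$

The six vectors on the right form a basis of $\mathbb R^6$. Hence $B=B^\circ$, $AB=0$ and $A^4=\operatorname{diag}(0,1)$, which forces $A=\operatorname{diag}(0,\pm1)$. The states are then determined.

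In the variables $(A,B,\{x_t\}_{\mathcal T'})$, the only solutions are thus the guess and the truth, and they are at least 2 apart. So $\max_t\|q_t\|_\infty$ has a positive minimum on the Euclidean unit sphere around the guess. By continuity, this minimum exceeds $24\sigma$ for all small $\sigma>0$, independently of the weights. The path cannot meet the sphere, so $|A_{22}+1|<1$ in every round. □

## VII. Conclusion

For observable linear systems with independent, spaced snapshots, discounting the penalty turns the local guarantee of [1] into finite convergence from any initial guess. Uniform state weights cannot achieve this in general. Already for $\nu=2$, the dependence of the round count on the observability margin is optimal among fixed weights, up to a logarithm.

The analysis assumes that each convex problem is solved exactly. The weights it prescribes are conservative and have not been tested numerically, and the round bound is exponential in $\nu$. We leave open whether that dependence is necessary and whether the result extends to the nonlinear models of [1].
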